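\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,framed}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Trading Speed for Fleet Size in Joint Routing and Speed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier that must meet time windows can operate more vehicles or run them faster. We determine, up to polylogarithmic factors, the rate at which a polynomial-time algorithm can exchange one for the other, for arbitrary time windows in an arbitrary metric. If $K$ vehicles can serve $n$ customers at speed $u$, our algorithm serves all of them on time with at most $(1+\varepsilon)K$ vehicles at speed $O(\varepsilon^{-1}\log^4(n\Delta))\,u$. Here $\Delta$ is the ratio of the planning horizon to the shortest positive travel time. Unless $\mathrm{P}=\mathrm{NP}$, a factor $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ is necessary. In particular, the best approximation ratio for the minimum speed of a fleet of $K$ vehicles is $K$, up to polylogarithmic factors. We also show that, under the cubic fuel law, the joint routing and speed optimization problem is NP-hard to approximate within a polynomial factor, even without a speed limit.
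\end{abstract}

\section{Introduction}
Speed and fleet size are substitutes in freight transportation. A carrier that slows its ships to save fuel needs more of them to keep the same appointments \citep{ronen}. Both quantities appear in the joint routing and speed optimization problem (JRSP) of \citet{fukasawa}, where $K$ vehicles must visit customers within time windows and the fuel cost of an arc is a convex function of the speed chosen for it. Their branch-cut-and-price algorithm solves instances with up to fifty customers. Much less is known about what can be guaranteed in polynomial time. Before fuel can be minimized, one has to find routes that the available fleet can drive at a moderate speed. This leads to the following question.

\begin{framed}
If $K$ vehicles can serve all customers on time at speed $u$, how fast must $(1+\varepsilon)K$ vehicles travel when their routes have to be computed in polynomial time?
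\end{framed}

Two features make the question difficult. The first is that time windows can have very different lengths. A long trip to a customer with a wide window may outlast many narrow windows even at high speed, so one fast vehicle cannot replace several slow ones. Treating each window length separately multiplies the fleet by the number of lengths. The second feature is that vehicles can form a \emph{relay}. If each vehicle in a row of busy vehicles takes over the work of its neighbor, a free vehicle disappears at one end of the row and appears at the other, much sooner than any vehicle could travel there. Where a fleet has a vehicle to spare is therefore not a local matter.

We show that relays determine the answer. A relay of about $1/\varepsilon$ vehicles can encode a hard choice that remains hard after a speed increase of nearly $1/\varepsilon$. Conversely, our algorithm handles small groups of vehicles without wasting any of them, and serves the customers near large groups with a small reserve. It works from short time scales to long ones. At each scale it maintains a set of locations, called \emph{anchors}, near which every feasible solution must have distinct vehicles. An anchor that is needed during a long period but not during a part of it identifies a vehicle with free time, and this time is given to customers with wider windows. Our contributions are the following.
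\begin{itemize}
\item We give a deterministic polynomial-time algorithm that uses at most $(1+\varepsilon)K$ vehicles, increases the speed by $\varepsilon^{-1}$ times a polylogarithmic factor, and violates no time window. To our knowledge, no earlier algorithm for arbitrary windows achieved even $O(K)$ vehicles with a polylogarithmic speed increase.
\item We prove that the dependence on $\varepsilon$ is optimal up to a factor $\log(1/\varepsilon)$. With no spare vehicle the speed must grow almost linearly in $K$, whereas one percent of spare vehicles reduces the increase to a polylogarithmic factor.
\item We prove that the fuel cost of the JRSP is NP-hard to approximate within $n^{c}$ for some $c>0$, on instances for which a feasible solution is easy to find.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem} states the model and the results. Section~\ref{sec:alg} presents the algorithm, which is analyzed in Sections~\ref{sec:dom} and~\ref{sec:count}. The lower bounds are proved in Section~\ref{sec:hard}. Section~\ref{sec:other} treats capacities, service durations, and fuel, and Section~\ref{sec:conclusion} concludes.

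\section{Literature Review}\label{sec:lit}

\subsection{Routing with speed decisions}
On a fixed route, optimal speeds can be computed efficiently \citep{fagerholt,hvattum}. Routes and speeds are chosen together in the pollution routing problem \citep{bektas} and in the JRSP \citep{fukasawa}, which have been studied through exact methods and heuristics. At a fixed speed, feasibility is NP-complete even for one vehicle \citep{savelsbergh}, so a polynomial-time algorithm must be allowed more speed or more vehicles.

\subsection{Approximation algorithms for time windows}
\citet{fw12} introduce the problem of minimizing the speed of a single vehicle. They give an $8$-approximation for windows of equal length and extend it to lengths in a bounded range. \citet{gao} obtain single-vehicle results with increased speed for structured families of windows, such as dyadic ones. For several vehicles, \citet{fw11} treat windows of equal length. With arbitrary windows and no speed increase, the number of customers served by one vehicle can be approximated within $O(\log^2 n)$ \citep{bbcm}, and this was recently improved to $O(\sqrt{\log n/\log\log n})$ \citep{zhao}. Repeating the latter algorithm serves all customers with $O(K\log^{3/2}n)$ vehicles. In the $k$-server problem with time windows \citep{gkp} the fleet is fixed, but travel takes no time.

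\subsection{Related scheduling problems and techniques}
On a star, our problem is essentially non-preemptive machine minimization \citep{cgkn}. Constant speed increases are effective in non-preemptive scheduling \citep{bansal07}, and \citet{im} use twice the optimal number of machines at speed $1+\varepsilon$ in quasi-polynomial time. Machines have no location, so relays do not arise there.

We borrow several standard ideas. Vehicles are assigned to fixed tasks by a chain decomposition \citep{dilworth,df}. Long tours are cut into pieces as in \citet{fhk}, and one proof uses a shifted grid in the manner of \citet{hm}. Moving a visit into a time period contained in its window is the trimming idea of \citet{fw12}. In our lower bound, a variable is represented by one long and two short time intervals, a device from the interval selection reduction of \citet{spieksma}.

\section{Problem Description and Main Results}\label{sec:problem}

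\subsection{Problem description}
Let $V=\{0,1,\ldots,n\}$, where $0$ is the depot and the other vertices are customers. The distances $d(i,i')$ are symmetric and satisfy the triangle inequality. Different vertices may share a location. Customer $i$ has a time window $[a_i,b_i]\subseteq[0,T]$, possibly a single instant. All data are rational. Until Section~\ref{sec:other}, service is instantaneous and vehicles have no capacity limit.

\begin{definition}\label{def:plan}
A \emph{plan with $K$ vehicles at speed $v$} gives each customer $i$ a vehicle $k(i)\in\{1,\ldots,K\}$ and a time $t_i\in[a_i,b_i]$ such that
\[
d(0,i)\le v\min\{t_i,\,T-t_i\},\qquad d(i,i')\le v\,|t_i-t_{i'}|\quad\text{whenever } k(i)=k(i').
\]
\end{definition}

Each vehicle leaves the depot, visits its customers in order of time, and returns by time $T$. It may wait, and it may remain unused. In the JRSP, an arc of length $d$ driven at speed $v$ costs $d f(v)$. The \emph{cubic law} is $f(v)=v^2$, for which consumption per unit time is $v^3$.

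We are given a speed $u$ at which each customer can be served on its own. Let $d_{\min}$ be the smallest positive distance and let $\Delta=uT/d_{\min}$.

\subsection{Main results}

\begin{theorem}\label{thm:alg}
Let $K$ be the smallest number of vehicles in a plan at speed $u$. Given $\varepsilon\in(0,1]$, one can compute in deterministic polynomial time a plan with at most $\lfloor(1+\varepsilon)K\rfloor$ vehicles at speed $O(\varepsilon^{-1}\log^4(n\Delta))\,u$.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every integer $\gamma\ge2$ there is a fleet size $K=O(\gamma\log\gamma)$ for which it is NP-hard to distinguish instances that have a plan with $K$ vehicles at speed $1$ from instances that have no plan with $K$ vehicles at speed $\gamma$.
\end{theorem}

Choose $\gamma$ as large as possible subject to $K<1/\varepsilon$. Then $\lfloor(1+\varepsilon)K\rfloor=K$, so the speed factor in Theorem~\ref{thm:alg} must be $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ unless $\mathrm P=\mathrm{NP}$. For a prescribed fleet size $K$, we can run the algorithm with $\varepsilon=1/(K+1)$ and double $u$ until it returns at most $K$ vehicles. This approximates the minimum speed within $O(K\log^4(n\Delta))$, while a ratio of $o(K/\log K)$ is NP-hard.

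\begin{theorem}\label{thm:fuel}
There is a constant $c>0$ such that the JRSP with the cubic law is NP-hard to approximate within $n^c$, even without a speed limit, capacities, or service durations.
\end{theorem}

\subsection{A limitation of the set partitioning formulation}
Theorem~\ref{thm:alg} cannot be proved against the linear relaxation of the set partitioning formulation. Fix positive integers $\gamma$ and $q$, and let $T=q(\gamma+1)$. For every integer $t\in[0,T]$, place a customer with window $[t,t]$ at the depot. Add one customer with window $[0,T]$ at distance $(\gamma+1)/2$. Two vehicles are needed at speed $\gamma$. At speed $1$, however, there are $q$ routes that visit the distant customer and miss pairwise disjoint sets of other customers. Giving weight $1/q$ to each of them, and to one route through the missed customers, uses only $1+1/q$ vehicles. Our lower bounds on the fleet will therefore be combinatorial.

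\section{The Anchor Algorithm}\label{sec:alg}

\subsection{Blocks, anchors, and slots}
Scale distances so that $u=1$. Since $K\le n$, we may assume $\varepsilon\ge1/(n+1)$. Let $B=2^{11}$. For a positive integer $h$, put
\[
\rho=\lceil5000h/\varepsilon\rceil,\qquad \beta=40B^3\rho h,\qquad R=4\lceil\log_2(2n)\rceil,\qquad \sigma=100hR\beta ,
\]
and take the least $h$ with $B^h\ge48\sigma\Delta$. Then $h=O(\log(n\Delta))$ and $\sigma=O(\varepsilon^{-1}\log^4(n\Delta))$. The constants are not optimized. Let $\tau_j=4TB^{j-h}$ for $j\ge0$, so that $\tau_h=4T$ and $12\sigma\tau_0\le d_{\min}$.

We first intersect the window of each customer $i$ with $[d(0,i),T-d(0,i)]$, which excludes no plan at speed $1$. If the result is shorter than $6\tau_0$, we extend it to the right to that length. Call the new window $W_i$, and note that $W_i\subseteq[0,2T]$. It suffices to serve the windows $W_i$ at speed $\sigma$, ignoring the depot. Indeed, moving each visit back into its unextended window changes the difference of two visit times by at most $6\tau_0$. Two visits of one vehicle at different locations are at least $d_{\min}/\sigma\ge12\tau_0$ apart in time, so we obtain a plan at speed $2\sigma$.

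A \emph{block of level $j$}, for $0\le j\le h$, is an interval $I=[z\tau_j,(z+1)\tau_j)$ with $z\in\mathbb Z$. Its midpoint is $c_I$. Its \emph{children} are the $B$ blocks of level $j-1$ inside it, and it is their \emph{parent}. We write $I^+$ for the union of $I$ and the six blocks of level $j$ on each side of $I$.

For each customer $i$, let $j\ge1$ satisfy $6\tau_{j-1}\le|W_i|<6\tau_j$. Choose a block of level $j-1$ inside $W_i$ as the \emph{home block} of $i$. If $I$ is its parent, we call $i$ a \emph{customer of $I$}. Then $W_i\subseteq I^+$.

The algorithm computes the following data for each block $I$ of level $j$.
\begin{itemize}
\item A multiset $A(I)$ of customer locations, the \emph{anchors} of $I$. Anchors of different blocks are regarded as different elements.
\item For each block $S\subseteq I^+$ of level $j-1$, an injection $m_{S,I}:A(S)\to A(I)$ that moves every anchor by at most $240\tau_j$.
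\end{itemize}
A composition of such injections ending at level $j$ moves an anchor by at most $241\tau_j$.

Customers are assigned to \emph{slots}. A slot has a block $S$ and a location $p$. It receives only customers $i$ with $S\subseteq W_i$, and serves them by a closed tour from $p$ during the middle third of $S$.

\begin{definition}
If $S$ is a child of $I$ and $p\in A(I)\setminus m_{S,I}(A(S))$, then $(S,p)$ is a \emph{main slot}.
\end{definition}

A main slot represents a vehicle that is needed at some time near $I$ but is free during $S$. A second kind, the \emph{reserve slots}, is created in Step 3 below.

\subsection{Anchor initialization and extension}
We identify vertex $i$ with the point $(d(i,0),\ldots,d(i,n))$ of $\mathbb R^{n+1}$ with the maximum norm. This preserves distances. A multiset $Z$ of points \emph{$r$-dominates} a multiset $A$ if some injection from $A$ to $Z$ moves every element by at most $r$. The next proposition combines two multisets without knowing what dominates them.

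\begin{proposition}\label{prop:merge}
Given multisets $A,A'$ and $r>0$, one can compute in polynomial time a sub-multiset $M$ of their disjoint union such that $M$ $2r$-dominates both $A$ and $A'$, and every multiset that $r$-dominates both $A$ and $A'$ also $r$-dominates $M$.
\end{proposition}
\begin{proof}
Join $p\in A$ to $p'\in A'$ if their distance is at most $2r$. In this bipartite graph, compute a maximum matching and a minimum vertex cover, and let $M$ be the complement of the cover. By K\H{o}nig's theorem, every vertex of the cover is matched to a vertex of $M$. Sending each element of $A$ to itself if it is in $M$, and to its partner otherwise, is an injection that moves elements by at most $2r$. The same holds for $A'$.

Now take injections of $A$ and $A'$ into $Z$ that move elements by at most $r$. Elements of $M\cap A$ and $M\cap A'$ are more than $2r$ apart, so they have different images. The two injections therefore combine into an injection of $M$.
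\end{proof}

Blocks of level $0$ have no anchors. For $j=1,\ldots,h$, we perform Step 1 for all blocks $I$ of level $j$, and then Steps 2--4 for all of them. Write $\tau=\tau_j$.

\paragraph{Step 1: Merging.}
There are $13B<2^{15}$ blocks $S\subseteq I^+$ of level $j-1$. Combine their multisets $A(S)$ along a binary tree of depth $15$, using Proposition~\ref{prop:merge} with $r=8\tau$. This gives a multiset $M(I)$ and injections $m_{S,I}:A(S)\to M(I)$ that move anchors by at most $240\tau$. Initialize $A(I)=M(I)$.

\paragraph{Step 2: Components.}
The \emph{objects} of $I$ are the customers of $I$ and the anchors in $M(J)$ for the thirteen blocks $J\subseteq I^+$ of level $j$. Join two objects if their distance is at most $800\tau$. The weight of an edge is its length plus $\tau$ for each endpoint that is an anchor. Compute a minimum spanning forest of this graph, and ignore components without customers. A component is \emph{large} if its tree has weight at least $\rho\tau$, and \emph{small} otherwise. A small component has fewer than $\rho$ anchors and a closed tour of length at most $2\rho\tau$.

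\paragraph{Step 3: Large components.}
Double the tree of each large component and cut an Euler tour into walks of weight between $\rho\tau$ and $3\rho\tau$. This is possible because each edge weighs at most $802\tau\le\rho\tau$. For each walk and each child $S$ of $I$, create a reserve slot with block $S$, located at the start of the walk. Assign each customer of the component to the slot given by its home block and a walk that contains it.

\paragraph{Step 4: Small components.}
Let $X$ be a small component. A main slot $(S,p)$ is \emph{available} to $X$ if it exists at the end of Step 1 of this level, $S\subseteq I^+$, and $p$ is within $250\tau$ of an object of $X$. A path for this slot is \emph{admissible} if it starts at $p$, has length at most $\beta|S|$, and serves only customers $i\in X$ with $S\subseteq W_i$. A \emph{cover} of $X$ consists of one admissible path per available slot, together serving all customers of $X$.

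We run the greedy procedure of Lemma~\ref{lem:greedy} in the appendix. It either fails or serves all customers of $X$ with at most $R$ admissible paths per available slot, and it does not fail if a cover exists. If it succeeds, we assign the customers accordingly. If it fails, we add to $A(I)$ one new anchor $p$ at a customer of $X$. This creates a main slot $(S,p)$ for every child $S$ of $I$, and each customer of $X$ is assigned to the one in its home block.

\subsection{Termination}
Discard all slots without customers. At each level, a main slot $(S,p)$ is available to at most one component for each of thirteen blocks $I$. Its customers therefore lie on a closed tour from $p$ of length at most
\[
13h\cdot R\cdot2\beta|S|+2\rho B|S|\le\sigma|S|/3 .
\]
A reserve slot has a closed tour of length at most $6\rho B|S|\le\sigma|S|/3$. Thus every slot can be executed at speed $\sigma$.

For a slot $s$, let $p_s$ be its location and $[\alpha_s,\omega_s]$ the middle third of its block. Write $s\prec s'$ if
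\begin{equation}\label{eq:order}
d(p_s,p_{s'})\le\sigma(\alpha_{s'}-\omega_s).
\end{equation}
This is a strict partial order, and one vehicle can execute all slots of a chain at speed $\sigma$. We compute a partition into the fewest chains by bipartite matching and use one vehicle per chain. By Dilworth's theorem, the number of vehicles equals the largest size of an \emph{antichain}, that is, a set of pairwise incomparable slots.

\section{Dominance of the Anchors}\label{sec:dom}
Fix a plan $(k(i),t_i)_i$ with $K$ vehicles at speed $1$. Let vehicle $k$ move along straight segments between its stops and rest at the depot outside $[0,T]$. Its position $x_k(t)\in\mathbb R^{n+1}$ is then a $1$-Lipschitz function of $t\in\mathbb R$. We show that the algorithm never creates an anchor that this plan cannot account for.

\begin{proposition}\label{prop:dom}
For every block $I$ of level $j$ there is an injection $\varphi_I:A(I)\to\{1,\ldots,K\}$ such that
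\begin{equation}\label{eq:dom}
\|p-x_{\varphi_I(p)}(c_I)\|\le\tau_{j+1}\qquad\text{for all }p\in A(I).
\end{equation}
\end{proposition}

The proof is by induction and occupies this section. Level $0$ is trivial. Assume the statement below level $j$, and write $\tau=\tau_j$. Let $J$ have level $j$ and let $S\subseteq J^+$ have level $j-1$. Since $|c_S-c_J|\le6.5\tau$, the vehicle positions at time $c_J$ $8\tau$-dominate $A(S)$. By Proposition~\ref{prop:merge}, there is an injection $\psi_J:M(J)\to\{1,\ldots,K\}$ with
\begin{equation}\label{eq:psi}
\|p-x_{\psi_J(p)}(c_J)\|\le8\tau\qquad\text{for all }p\in M(J).
\end{equation}
It remains to accommodate the anchors added in Step 4.

Fix a block $I$ of level $j$. The \emph{owner} of an object of $I$ is $k(i)$ for a customer $i$, and $\psi_J(p)$ for an anchor $p\in M(J)$. At time $c_I$, every object is within $14\tau$ of its owner. For a component $X$, let $N(X)$ be the set of vehicles that are within $250\tau$ of an object of $X$ at time $c_I$. These sets are disjoint for different components. The following is the main step.

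\begin{proposition}\label{prop:cover}
If $X$ is small and $N(X)\subseteq\psi_I(M(I))$, then $X$ has a cover.
\end{proposition}

\subsection{Passing free vehicles between blocks}
We begin the proof of Proposition~\ref{prop:cover}. By hypothesis, every vehicle of $N(X)$ owns an anchor of $M(I)$. This anchor lies in $X$, because the sets $N(\cdot)$ are disjoint. Hence $|N(X)|<\rho$.

All blocks in this proof have level at most $j$ and lie in $I^+$. For blocks $J$ of level $j$, we temporarily write $A(J)$ and $\varphi_J$ for $M(J)$ and $\psi_J$, so that \eqref{eq:dom} holds at all these levels. A vehicle is \emph{busy} in $J$ if it belongs to $\varphi_J(A(J))$, and \emph{free} in $J$ otherwise. We use the following observation.

\begin{quote}
$(\ast)$ For every $p\in A(J)$, some object of $I$ is within $250\tau$ of both $p$ and $x_{\varphi_J(p)}(c_I)$.
\end{quote}
If $J$ has level $j$, the object is $p$ itself. Otherwise, the injections into the successive parents of $J$ carry $p$ to an object at distance at most $241\tau$, and $\|p-x_{\varphi_J(p)}(c_I)\|\le7.5\tau$ by \eqref{eq:dom}.

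Let $J$ have level $l\ge1$ and let $S\subseteq J^+$ have level $l-1$. The map
\[
g=\varphi_J\circ m_{S,J}\circ\varphi_S^{-1}
\]
is an injection from the vehicles busy in $S$ to those busy in $J$. At time $c_J$, vehicles $k$ and $g(k)$ are at distance at most $7.5\tau_l+240\tau_l+\tau_{l+1}\le2\tau_{l+1}$. At time $c_I$, their distance is at most $7.5\tau+240\tau+14\tau\le262\tau$. By $(\ast)$, each is then within $250\tau$ of an object, and these two objects are at most $762\tau$ apart. Consequently, $k\in N(X)$ if and only if $g(k)\in N(X)$.

The arcs $k\to g(k)$ divide $N(X)$ into directed cycles and paths, where a path may be a single vehicle. The last vehicles of the paths are exactly those free in $S$, and the first vehicles are exactly those outside the image of $g$. Let $\pi_{S,J}$ send the last vehicle of each path to the first. It has three properties.
\begin{enumerate}
\item[(a)] It is an injection from the vehicles of $N(X)$ that are free in $S$ into $N(X)$. Its image contains all vehicles of $N(X)$ that are free in $J$.
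\item[(b)] At time $c_J$, vehicles $k$ and $\pi_{S,J}(k)$ are at distance at most $2\rho\tau_{l+1}$.
\item[(c)] If $S$ is a child of $J$ and $\pi_{S,J}(k)=\varphi_J(p)$ is busy in $J$, then $(S,p)$ is a main slot available to $X$.
\end{enumerate}
For (c), note that $\varphi_J(p)$ is outside the image of $g$, so $p\notin m_{S,J}(A(S))$. The object given by $(\ast)$ belongs to $X$, since $\varphi_J(p)\in N(X)$. We now distinguish two cases.

\subsection{Case 1: a vehicle of $N(X)$ is free in a block of level $j$}
Let $k\in N(X)$ be free in a block $J\subseteq I^+$ of level $j$. Every child $S$ of $I$ lies in $J^+$. By (a), the vehicle $\pi_{S,I}(\pi_{S,J}^{-1}(k))$ is defined and belongs to $N(X)$. By hypothesis it is busy in $I$, so it equals $\varphi_I(p)$ for an anchor $p\in X$. By (c), the slot $(S,p)$ is available. Since $X$ has a tour of length at most $2\rho\tau\le\beta|S|$, one admissible path serves all customers of $X$ with home block $S$. These paths form a cover.

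\subsection{Case 2: all vehicles of $N(X)$ are busy in all blocks of level $j$ in $I^+$}
The window of each customer $i\in X$ extends at least $3\tau_{j-1}$ to the right of $t_i$ or at least that far to the left. We treat the customers of the first kind. The others are handled by reversing time.

A \emph{state} is a pair $(S,k)$ in which $k\in N(X)$ is free in $S$. Its position is $x_k(c_S)$. Customer $i$ starts in the state $(S_0,k(i))$, where $S_0$ is the block of level $0$ following the one that contains $t_i$. A customer in a state $(S,k)$ of level $l-1$ proceeds as follows.
\begin{enumerate}
\item Let $J$ be the parent of $S$ and let $k'=\pi_{S,J}(k)$. If $k'$ is busy in $J$, the customer stops at the slot given by (c).
\item Otherwise $l<j$, by the assumption of this case. Let $J'$ be the block following $J$, let $S'$ be the first child of $J'$, and let $k''=\pi_{S',J'}(\pi_{S',J}^{-1}(k'))$. If $k''$ is busy in $J'$, the customer stops at the slot with block $S'$ given by (c). If not, it enters the state $(J',k'')$.
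\end{enumerate}
The block $S_0$ and each block $J'$ lie to the right of $t_i$. Such a block of level $l\le j-1$ ends by time $t_i+2(\tau_0+\cdots+\tau_l)\le t_i+3\tau_{j-1}$, so it lies in $W_i$. It follows that all blocks used lie in $I^+$, and that customer $i$ stops at an available slot whose block is contained in $W_i$.

We next bound the length needed to visit the customers that stop at one slot. A transition depends only on the current state. For fixed $S$, different vehicles $k$ lead to different outcomes, by (a). Thus a state is entered from at most $B$ states, and a slot is reached from at most $B+1$ states. By (b) and \eqref{eq:dom}, the position of a state of level $l-1$ is within
\[
3\cdot2\rho\tau_{l+1}+1.5\tau_l+\tau_{l+1}\le8\rho\tau_{l+1}
\]
of the next state or of the final slot. The term $1.5\tau_l$ accounts for passing from time $c_S$ to $c_J$ and then to $c_{J'}$.

Let $L_l$ be the maximum, over states of level $l$, of the length of a shortest tree in $\mathbb R^{n+1}$ connecting the state's position to all customers that pass through the state. A piece of the trajectory $x_k$ shows that $L_0\le2\tau_0$. Joining the trees of the preceding states gives
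\[
L_l\le B(L_{l-1}+8\rho\tau_{l+1}),\qquad\text{and hence}\qquad L_l\le(2+8B^2\rho l)\tau_l .
\]
Likewise, the customers that stop at a slot $(S,p)$ are connected to $p$ by a tree of length at most $(B+1)(2+8B^2\rho h)|S|$. Add the corresponding tree for the customers of the second kind, double both trees, and take shortcuts. The resulting path has length at most
\[
4(B+1)(2+8B^2\rho h)|S|\le\beta|S|.
\]
These paths form a cover, which proves Proposition~\ref{prop:cover}.\qed

\subsection{Matching the new anchors}
We now finish the proof of Proposition~\ref{prop:dom}. Suppose that Step 4 adds an anchor at customer $i$ of a component $X$. Then $X$ has no cover, so by Proposition~\ref{prop:cover} some vehicle of $N(X)$ lies outside $\psi_I(M(I))$.

Call two vehicles of $N(X)$ adjacent if their distance at time $c_I$ is at most $1300\tau$. Vehicles within $250\tau$ of the same object, or of two adjacent objects, are adjacent. Since $X$ is connected and every object is within $14\tau$ of its owner, $N(X)$ is connected. Take a shortest path $k_0=k(i),k_1,\ldots,k_q$ to a vehicle outside $\psi_I(M(I))$. For $0\le r<q$, reassign the anchor of $k_r$ to $k_{r+1}$. Assign the new anchor to $k_0$.

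The map remains injective. By \eqref{eq:psi}, each anchor is within $1308\tau\le\tau_{j+1}$ of its vehicle at time $c_I$. Different components use disjoint sets of vehicles, so all these changes can be made together. They define $\varphi_I$.\qed

\section{The Number of Vehicles}\label{sec:count}
An antichain may contain slots from many levels and many different times. We bound its main slots and its reserve slots separately.

\begin{proposition}\label{prop:main}
An antichain of main slots has at most $(1+\varepsilon/2)K$ elements.
\end{proposition}
\begin{proof}
Let $\mathcal A$ be the antichain. We will map most of its slots to distinct anchors of the block $[0,\tau_h)$. For $s\in\mathcal A$, define
\[
t(s)=\max_{s'\in\mathcal A}\bigl(\alpha_{s'}-d(p_s,p_{s'})/\sigma\bigr).
\]
Taking $s'=s$ gives $t(s)\ge\alpha_s$, and the failure of \eqref{eq:order} gives $t(s)\le\omega_s$. By the triangle inequality,
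\begin{equation}\label{eq:lip}
|t(s)-t(s')|\le d(p_s,p_{s'})/\sigma .
\end{equation}
For $l=0,\ldots,h$, choose $\xi_l$ uniformly from $[0,\tau_l/(3B))$, and let $I_l(s)$ be the block of level $l$ that contains $t(s)+\xi_l$. Then $I_{l-1}(s)\subseteq I_l(s)^+$. Since every remaining slot has a customer, $t(s)\in[0,2T]$ and $I_h(s)=[0,\tau_h)$.

Let $s=(S,p)$, where $S$ has level $j-1$. The time $t(s)$ is in the middle third of $S$, and $\xi_{j-1},\xi_j<|S|/3$. Therefore $I_{j-1}(s)=S$, and $I_j(s)$ is the parent of $S$. Define anchors $z_l(s)\in A(I_l(s))$ for $l\ge j$ by
\[
z_j(s)=p,\qquad z_l(s)=m_{I_{l-1}(s),I_l(s)}\bigl(z_{l-1}(s)\bigr).
\]
The anchor $z_l(s)$ is within $241\tau_l$ of $p_s$.

Call $s$ \emph{good} if, for each $l=1,\ldots,h$, the time $t(s)+\xi_{l-1}$ is more than $482\tau_l/\sigma$ away from every multiple of $\tau_{l-1}$. The probability that $s$ is not good is at most
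\[
\sum_{l=1}^h\frac{964\tau_l/\sigma}{\tau_{l-1}/(3B)}=\frac{2892B^2h}{\sigma}\le\frac\varepsilon3 .
\]

We claim that $z_h$ is injective on the good slots. Otherwise, take good slots $s\ne s'$ and the least $l$ at which $z_l(s)$ and $z_l(s')$ are both defined and equal. They belong to the same block $I$, and $d(p_s,p_{s'})\le482\tau_l$. By \eqref{eq:lip} and goodness, $I_{l-1}(s)=I_{l-1}(s')$. Call this block $S$. If both sequences start below level $l$, the injectivity of $m_{S,I}$ contradicts the choice of $l$. If exactly one starts at level $l$, its anchor is outside the image of $m_{S,I}$, while the other anchor is inside it. If both start at level $l$, then $s=s'$. This proves the claim.

By Proposition~\ref{prop:dom}, there are at most $K$ good slots. Taking expectations gives $(1-\varepsilon/3)|\mathcal A|\le K$, and the result follows because $\varepsilon\le1$.
\end{proof}

\begin{proposition}\label{prop:reserve}
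An antichain of reserve slots has at most $\varepsilon K/2$ elements.
\end{proposition}
\begin{proof}
Consider the slots of the antichain created at one level $j$, and write $\tau=\tau_j$. The \emph{owners} of a slot are the owners of the objects on its walk.

Suppose that $r$ of these slots have the same block $S$. They come from different walks of the parent of $S$. Each forest edge is used at most twice by these walks, so their edges have total weight at least $r\rho\tau/2$. By Lemma~\ref{lem:forest} in the appendix, the $r$ slots have at least $r\rho/2410$ owners in total.

Now suppose that slots $s,s'$ with blocks $S\ne S'$ share an owner $k$. Then $\|p_s-x_k(c_S)\|\le3\rho\tau+15\tau\le4\rho\tau$, and the same holds for $s'$. Since $|c_S-c_{S'}|\ge\tau/B$,
\[
d(p_s,p_{s'})\le(8\rho B+1)\,|c_S-c_{S'}| .
\]
The middle thirds of $S$ and $S'$ are at least $\frac23|c_S-c_{S'}|$ apart. Thus $s$ and $s'$ are comparable, a contradiction.

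Different blocks therefore have disjoint sets of owners, and level $j$ contributes at most $2410K/\rho$ slots. The sum over the $h$ levels is at most $\varepsilon K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every customer is assigned to a slot in Step 3 or Step 4. By Propositions~\ref{prop:main} and~\ref{prop:reserve}, the number of chains is an integer not exceeding $(1+\varepsilon)K$. As shown in Section~\ref{sec:alg}, the chains give a plan at speed $2\sigma$.

For the running time, at most $n$ blocks have customers. A block of level $j$ has anchors only if its midpoint is within $7\tau_j$ of the midpoint of such a block of level at most $j$. Hence only $O(n)$ blocks per level need to be processed. Each has at most $K\le n$ anchors by Proposition~\ref{prop:dom}, so all steps take polynomial time.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

\subsection{Instance construction}
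Satisfiability is NP-complete when each variable occurs at most three times \citep{tovey}. After removing tautologies, repeated literals, and pure variables, and complementing variables if necessary, each variable occurs at most twice positively and at most once negatively, in different clauses. Let $\nu$ be the number of variables.

The construction has rational parameters $\kappa$ and $\theta$, where $1/\kappa\ge4$ is an integer and $\kappa\le\theta\le1/2$. Let $y_r=(1-\kappa)^r$, and let $m$ be the largest index with $y_m\ge\theta$. Then $1\le m\le\kappa^{-1}\ln(1/\theta)$ and $y_m\le2\theta$. Put $K=3m+1$ and $\delta=\kappa^3/2$.

The depot is the center of a star with one leg of length $1$ for each clause, and three dummy legs. On each leg, \emph{station} $r$ is the point at distance $y_r$ from the tip, for $r=1,\ldots,m$. Each variable $x$ has three different legs: $P_x$ and $P'_x$ for its positive occurrences, and $\bar P_x$ for its negative occurrence. Dummy legs stand in for missing occurrences. A \emph{pin} is a customer whose window is a single instant. For each variable $x$ in turn, the horizon contains two periods.

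\paragraph{Transfer.}
This period has length $K$. Join the $3m$ stations of the previous variable one-to-one to the $3m$ stations of $x$ by new edges of length $2$. For the first variable, all these edges start at the depot. Let a point traverse each new edge at constant speed during the period. At every positive multiple of $\delta$ in the period, place a pin at each of the $3m$ moving points and at the depot. These $K$ locations are distinct.

\paragraph{Choice.}
This period has length $19\kappa$, and we measure time from its start. The legs of $x$ have \emph{switching times}
\[
(w,w')=(\kappa,7\kappa)\text{ for }P_x,\qquad(10\kappa,16\kappa)\text{ for }P'_x,\qquad(\kappa,16\kappa)\text{ for }\bar P_x .
\]
At distance $y\in[0,1]$ from the tip of such a leg, define the \emph{early}, \emph{middle}, and \emph{late} intervals by
\begin{equation}\label{eq:sectors}
[0,w],\qquad[w+2\kappa y,\,w'],\qquad[w'+2\kappa y,\,19\kappa].
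\end{equation}
Station $r$ has a pin at every multiple of $\delta$ in the three intervals for $y=y_r$. The depot has pins at times $0$ and $19\kappa$.

\medskip
Finally, the tip of each clause leg holds a \emph{clause customer}, whose window runs from time $0$ to the end of the last choice period. The horizon ends $K$ time units later. Distances are shortest-path distances. The new edges do not shorten any distance within the star. Both the size of the instance and $T/d_{\min}$ are polynomial in $\nu$ and $1/\kappa$.

\subsection{Analysis of the construction}

\begin{proposition}\label{prop:yes}
If the formula is satisfiable, there is a plan with $K$ vehicles at speed $\theta/\kappa$ whose cost under the cubic law is at most $\nu(7+8\theta^3/\kappa^2)$.
\end{proposition}
\begin{proof}
During a transfer, one vehicle stays at the depot and the others follow the moving points. During the choice period of $x$, we operate a relay on $P_x$ and then on $P'_x$ if $x$ is true, and on $\bar P_x$ if $x$ is false. All other vehicles stay at their stations.

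A relay works as follows, with the depot regarded as station $0$. At time $w$, for each $r<m$, the vehicle at station $r$ leaves for station $r+1$ at speed $1$. Station $r\ge1$ is occupied again at time $w+\kappa y_{r-1}\le w+2\kappa y_r$. Meanwhile, the vehicle from station $m$ visits the tip and returns. This trip has length at most $4\theta$, so at speed $\theta/\kappa$ it ends before $w'$. At time $w'$, one vehicle from each station $r\ge1$ leaves for station $r-1$ at speed $1$. Station $m$ stays occupied, and station $r<m$ is occupied again at time $w'+\kappa y_r$. In particular, a vehicle is at the depot in time for the next relay or pin. All pins and all clause customers are served.

For each variable, the moves between stations cost at most $4$, the trips to the tips cost at most $8\theta(\theta/\kappa)^2$, and the transfer costs $3m\cdot2\cdot(2/K)^2\le2$. The final return at speed $1/K$ costs at most $1$. Replacing the motion between consecutive visits by a direct trip at constant speed increases neither the maximum speed nor the cost.
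\end{proof}

Say that two visits are \emph{in conflict} if their distance $d$ is at least $\kappa\theta$ and their times differ by at most $20\kappa d$.

\begin{proposition}\label{prop:no}
If the formula is unsatisfiable, then in every plan with $K$ vehicles, at any speed, some vehicle makes two visits that are in conflict.
\end{proposition}
\begin{proof}
Suppose that no vehicle does. A clause customer cannot be served during a transfer. Indeed, within time $\delta$ there would be $K$ simultaneous pins, occupying all vehicles, each at distance at least $\theta$ from that customer.

Consider the choice period of $x$. Select one or two visits to clause customers in this period, and a time $t^*\in[0,19\kappa]$. Define a function $F$ on the star as follows. On a leg with a selected visit at time $t$, let $F=t+(t^*-t)y$ at distance $y$ from the tip. Elsewhere let $F=t^*$. Then $F$ is $19\kappa$-Lipschitz.

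Call $t^*$ \emph{suitable} if, for each leg of $x$, it lies in one of the intervals \eqref{eq:sectors} for $y=1$, and any selected visit on that leg lies in the interval of the same name for $y=0$. The endpoints in \eqref{eq:sectors} are affine in $y$, and each interval has length at least $\kappa$. Hence, for a suitable $t^*$, each of the $3m$ stations has a pin within $\delta$ of its value of $F$. Take these pins, the selected visits, and the depot pin at $t^*$ if there is one. Any two of them are at a distance $d\ge\kappa\theta$, and their times differ by at most
\[
19\kappa d+2\delta\le20\kappa d .
\]
They are pairwise in conflict, so there can be at most $K=3m+1$ of them.

Suppose that a clause customer is served on a leg that does not belong to $x$, or in the early or late interval of a leg of $x$. Select this visit. Then $t^*=0$ or $t^*=19\kappa$ is suitable, and with the depot pin we obtain $3m+2$ visits, a contradiction. Thus every clause customer served in this period is on a leg of $x$ and is served in the middle interval.

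If customers on both $\bar P_x$ and $P_x$ are served in this period, select both visits. Then $t^*=5\kappa$ is suitable, and we again obtain $3m+2$ visits. For $\bar P_x$ and $P'_x$, the same contradiction follows with $t^*=14\kappa$.

Set $x$ to false if a customer on $\bar P_x$ is served in the period of $x$, and to true otherwise. Each clause is then satisfied by the variable in whose period it is served, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\theta=\kappa=1/(40\gamma)$, so that $K=O(\gamma\log\gamma)$. A satisfiable formula gives a plan at speed $1$. For an unsatisfiable formula, every plan with $K$ vehicles needs speed at least $1/(20\kappa)=2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fuel}]
Take $\kappa=\nu^{-6}$ and $\theta=\nu^{-4}$, with $\nu\ge2$. A satisfiable formula gives cost at most $15\nu$. By H\"older's inequality, covering distance $d$ in time $t$ costs at least $d^3/t^2$. For an unsatisfiable formula, the travel between two conflicting visits therefore costs at least $\kappa\theta/(20\kappa)^2=\nu^2/400$. The ratio is at least $\nu/6000$, and $n$ is polynomial in $\nu$.
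\end{proof}

\begin{remark}
Without a speed limit these instances are always feasible, since one vehicle can serve all clause customers between two consecutive pins. Theorem~\ref{thm:fuel} is therefore a statement about cost alone.
\end{remark}

\begin{remark}
Theorem~\ref{thm:hard} does not rely on the rounding in $\lfloor(1+\varepsilon)K\rfloor$. Take $r$ copies of the instance, join their centers to a new depot by edges of length $\gamma T$, delay all windows by $\gamma T$, and extend the horizon by $2\gamma T$. No vehicle at speed $\gamma$ can serve two copies, and the proof of Proposition~\ref{prop:no} does not use the starting points of the vehicles. Thus either $rK$ vehicles suffice at speed $1$, or at least $r(K+1)$ are needed at speed $\gamma$.
\end{remark}

\section{Other Components of the JRSP}\label{sec:other}
Let $\bar\sigma=2\sigma$ be the speed factor of Theorem~\ref{thm:alg}.

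\paragraph{Capacities.}
Suppose that $K$ vehicles of capacity $Q$ suffice at speed $u$, so that the total demand is at most $KQ$. By Definition~\ref{def:plan}, any part of a route can be handed to a new vehicle. Cutting each of our routes as soon as its load exceeds $Q/\varepsilon$ gives at most $(1+2\varepsilon)K$ vehicles with loads at most $(1+1/\varepsilon)Q$. Alternatively, cut a route just before its load would exceed $Q$. Two consecutive parts then carry more than $Q$, so a route of load $L$ yields at most $1+2L/Q$ parts. This gives at most $(3+\varepsilon)K$ vehicles with no capacity violation.

\paragraph{Service durations.}
Suppose that customer $i$ has service duration $D_i$, and that service can be accelerated by the same factor as travel. Move $i$ to the end of a new edge of length $uD_i/2$ and delay its window by $D_i/2$. Theorem~\ref{thm:alg} then gives a plan in which the service of $i$ takes time $D_i/\bar\sigma$ and lies within $[a_i,b_i+D_i]$.

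\paragraph{Fuel.}
Let $f(v)=v^{a-1}$ with $a\ge1$. Suppose that an optimal solution with $K$ vehicles and speed limit $u$ travels a total distance $\eta KuT$, so that $\eta$ is the utilization of the fleet. By Jensen's inequality, it costs at least $KT(\eta u)^a$. Our plan costs at most $(1+\varepsilon)KT(\bar\sigma u)^a$, which is within a factor $(1+\varepsilon)(\bar\sigma/\eta)^a$ of the optimum. This factor is polylogarithmic for fixed $a$, $\varepsilon$, and $\eta$. We do not obtain a fuel guarantee that is independent of $\eta$.

\section{Conclusion}\label{sec:conclusion}
We showed that, for routing with arbitrary time windows in a symmetric metric, a fraction $\varepsilon$ of spare vehicles corresponds to a speed increase of $1/\varepsilon$ for polynomial-time algorithms, up to polylogarithmic factors. The upper bound rests on anchors that every feasible plan dominates. The lower bound rests on relays, which also make the fuel cost of the JRSP hard to approximate within a polynomial factor. The constants in our algorithm are far too large for practical use. It remains open how much of the factor $\log^4(n\Delta)$ is necessary, and whether $(1+\varepsilon)K$ vehicles allow a polylogarithmic approximation of the fuel cost at every level of utilization.

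\appendix
\section{The Greedy Procedure}

\begin{lemma}\label{lem:greedy}
There is a polynomial-time procedure that either fails or serves all customers of $X$ with at most $R$ admissible paths per available slot. It does not fail if $X$ has a cover.
\end{lemma}
\begin{proof}
We use the rooted orienteering algorithm of \citet{blum}. Given a metric, a root, and a length bound, it finds in polynomial time a path from the root that respects the bound and visits at least one quarter of the largest possible number of vertices.

Perform $R$ rounds. In each round, every available slot in turn uses this algorithm to choose an admissible path through the customers that are still unserved. The procedure fails if a customer remains at the end.

Suppose that a cover exists, and let $U$ be the set of customers unserved at the end of a round. Each slot served at least one quarter as many new customers as its path in the cover has in $U$. The round thus served at least $|U|/4$ customers, so it left at most $4/5$ of those unserved at its start. Since $n(4/5)^R<1$, the procedure succeeds.
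\end{proof}

\section{A Property of the Spanning Forest}

\begin{lemma}\label{lem:forest}
Let $E$ be a set of edges of the forest computed in Step 2 for a block $I$ of level $j$. If the endpoints of these edges have $q$ owners in total, then $E$ has weight at most $1205q\tau_j$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_j$. Objects with the same owner are within $28\tau$ of one another, so they are pairwise adjacent. The customers of one owner are served during $I^+$, and in order of service they form a path of weight at most $13\tau$. The owner has at most thirteen anchors, each of which can be attached by an edge of weight at most $30\tau$. Its objects are therefore spanned by a tree of weight at most $403\tau$.

Delete $E$ from the forest and add the trees of the $q$ owners. Restoring at most $q-1$ edges of $E$, each of weight at most $802\tau$, reconnects the endpoints of all edges of $E$. Since the forest has minimum weight, the weight of $E$ is at most $(403+802)q\tau$.
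\end{proof}

\end{document}
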